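# How Errors Accumulate in Iterative Deepening Successive Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient iterative deepening (eID-SH) continues a finished run of Successive Halving with a larger budget and never revokes a promotion. We ask how evaluation errors accumulate when this is done repeatedly. If every observed loss is within $\gamma$ of its limit, a run from scratch has regret at most $2\gamma$. The same guarantee has been stated for eID-SH, but it fails already for four configurations. We show that the worst-case regret of a sufficiently large run after $d$ deepenings is exactly $2\gamma(d+1)$. Our main result concerns a run grown from one to $n$ independently sampled configurations. Its worst-case expected regret is
$$2\gamma\,(2+o(1))\sqrt{\ln n/\ln\ln n}$$
for every fixed reduction factor. The upper bound rests on a volume inequality of the kind known from coding with feedback. The lower bound uses sampling fluctuations to create layers of configurations that protect a poor incumbent.

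## 1. Introduction

Tuning a learning algorithm is expensive, so candidate configurations are commonly screened with cheap and inexact evaluations. Successive Halving (SH) and Hyperband organize this screening as a sequence of rungs with increasing resources. Both need the largest resource to be fixed in advance.

Brandt et al. (2023) proposed to continue a run when this choice turns out to be too small. Their efficient variant, eID-SH, keeps all earlier promotions and fills only the new places on each rung. It can be deepened any number of times at the total cost of one run of the final size. Their Theorem 6.2 states that it retains the guarantee of SH, and their experiments, which deepen once, show no loss of quality.

However, the winner of a deepened run may never have met the best configuration. It may only have beaten a second configuration, which beat a third, and so on. Each comparison in this chain can add an evaluation error. How long can the chain become, and does random sampling keep it short?

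We answer both questions. In an arbitrary order, each deepening can add one error and no more, so the regret can grow like $\log n$. Under random sampling it still grows without bound, at the slower rate $\sqrt{\log n/\log\log n}$, and we determine the leading constant.

## 2. Hyperparameter Optimization

We use the non-stochastic bandit model of Jamieson and Talwalkar (2016) and call configurations *arms*. Fix an integer $\eta\ge2$, and let $n=\eta^T$ with $T\ge1$. The arms are numbered $1,\dots,n$ in the order in which they are sampled.

Arm $x$ has a limiting loss $\nu_x$. Evaluating it on *rung* $k$, with $r\eta^k$ resource units, gives the loss $\ell_k(x)$. We say that $x$ *beats* $y$ on rung $k$ if its loss there is smaller. Ties are resolved by a fixed order.

If an algorithm returns $w$, its *regret* is $\nu_w-\min_{x\le n}\nu_x$. The arms are *independently sampled* if the vectors $(\nu_x,\ell_0(x),\ell_1(x),\dots)$ are i.i.d. The coordinates of one vector may depend on each other arbitrarily.

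## 3. Iterative Deepening Successive Halving

### 3.1 Successive Halving

Given $\eta^t$ arms, SH evaluates all of them on rung $0$. It then promotes the best fraction $1/\eta$ of each rung to the next, until one arm stands on rung $t$. This is the most aggressive bracket of Hyperband.

### 3.2 Efficient Iterative Deepening

A deepened run has *phases* $t=t_0,\dots,T$. Let $E_k^t$ be the set of arms that have reached rung $k$ by the end of phase $t$. It is empty if $t<t_0$ or $k>t$.

> **Phase $t$ of eID-SH.** Set $E_0^t=\{1,\dots,\eta^t\}$. For $k=0,\dots,t-1$, obtain $E_{k+1}^t$ from $E_{k+1}^{t-1}$ by adding the best arms of $E_k^t\setminus E_{k+1}^{t-1}$, ranked on rung $k$, until there are $\eta^{t-k-1}$ arms.

Phase $t_0$ is ordinary SH. Each of the $d=T-t_0$ later phases is one *deepening*, as in Algorithm 3 of Brandt et al. (2023). The output $w$ is the single arm of $E_T^T$.

## 4. Related Work

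SH is due to Karnin et al. (2013). Its non-stochastic analysis was given by Jamieson and Talwalkar (2016) and by Li et al. (2018), who introduced Hyperband. Incremental versions are studied by Brandt et al. (2023, 2024). The anytime methods of Zhao et al. (2023) and Hwang and Park (2026) are analyzed for independent stochastic rewards, whereas the errors here may be systematic.

ASHA (Li et al., 2020) also makes irrevocable promotions. Its authors argue informally that about $\sqrt n$ arms are wrongly promoted from the first rung. Our lower bound exploits fluctuations of this size.

Bounded errors correspond to the imprecise comparisons of Ajtai et al. (2015). The closest result to ours is Lemma 6 of Acharya et al. (2016): in that model, a scan that keeps one incumbent can accumulate about $\log n/\log\log n$ errors in random order. We borrow their device of increasingly rare classes, each of which can lose to the next worse class. Their instance does not transfer to eID-SH, where every rung ranks its arms transitively and rejected arms remain eligible.

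The recursion behind Lemma 5.4 has the form of the volume bound of Berlekamp (1964). We also use the standard queueing argument of counting from the last time a queue was empty (Lindley, 1952).

## 5. Theoretical Results

We treat arbitrary orders first and random sampling second. All proofs are in Appendix A.

**Assumption 5.1.** There is $\gamma>0$ such that $|\ell_k(x)-\nu_x|\le\gamma$ for all arms $x$ and rungs $k$.

We write $\Delta$ for the regret divided by $2\gamma$. Only rankings matter to the algorithm, so the results persist if a constant common to all arms is added to the losses on each rung.

### 5.1 Arbitrary Order

SH satisfies $\Delta\le1$, because all survivors beat the best arm when it is eliminated. Theorem 6.2 of Brandt et al. (2023), with $\epsilon=4\gamma$ and $r$ large, asserts the same for eID-SH.

For a counterexample, take $\eta=2$, $n=4$, $d=1$, $\gamma=1$ and
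$$\nu=(3,\,4,\,1.5,\,0),\qquad \ell_0=(3,\,4,\,0.6,\,0.9),\qquad \ell_1=(2.1,\,4,\,2.4,\,0),$$
with exact losses from rung $2$ on. The first run promotes arm $1$. The deepening promotes arm $3$, which then loses to arm $1$. The regret is $3>2\gamma$ for every $r$. The argument for SH fails because arm $1$ was promoted before the best arm was sampled.

**Theorem 5.2 (Regret after $d$ Deepenings).** *Under Assumption 5.1, eID-SH satisfies $\Delta\le d+1$. If $T\ge3d+1$, the supremum of $\Delta$ over all instances equals $d+1$. If $t_0=0$, the supremum lies between $T/3$ and $T+1$.*

The proof also gives a valid guarantee for errors that decrease with the resource.

**Corollary 5.3 (Sufficient Resources).** *Let $|\ell_k(x)-\nu_x|\le\gamma_k$ with $\gamma_k$ non-increasing, and let $x^*$ be a best arm. Suppose that on every rung $k<T$, either $\gamma_k\le\epsilon/(4(d+1))$, or fewer than $(1-1/\eta)\,n\eta^{-k-1}$ arms $x\ne x^*$ satisfy $\nu_x\le\nu_{x^*}+2\gamma_k$. Then eID-SH has regret at most $\epsilon/2$.*

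### 5.2 Random Sampling

In the worst case of Theorem 5.2, each deepening brings better arms than all earlier ones. This is very unlikely in a random order. To quantify the benefit, we show that a poor winner needs many other poor arms to travel ahead of the good ones. Let
$$V(m,j)=\sum_{i=0}^{j}\binom mi(\eta-1)^i$$
be the volume of an $\eta$-ary Hamming ball.

**Lemma 5.4 (Volume Bound).** *Under Assumption 5.1, normalize $2\gamma=1$ and $\min_x\nu_x=0$. For $v\ge0$, let $L_v(k)$ be the set of arms with $\nu>v+1$ that reach rung $k$ in a strictly earlier phase than every arm with $\nu\le v$. If $\Delta>v+j+1$ for an integer $j\ge0$, then*
$$|L_v(k)|\ge V(T-k,j)\qquad\text{for all }0\le k\le T.$$

In a random order, this forces good arms to be much rarer than slightly worse ones. The resulting bound is sharp.

**Theorem 5.5 (Regret under Random Sampling).** *Fix $\eta$, let $t_0=0$ and let $n=\eta^T\to\infty$.*

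*a) Let any $n$ arms satisfying Assumption 5.1 be presented in uniformly random order. With probability at least $1-1/n$,*
$$\Delta\le(2+o(1))\sqrt{\ln n/\ln\ln n},$$
*where the $o(1)$ term does not depend on the arms. In particular, this holds for independently sampled arms.*

*b) For each $n$ there is a distribution satisfying Assumption 5.1 for which independently sampled arms give, with probability $1-o(1)$,*
$$\Delta\ge(2-o(1))\sqrt{\ln n/\ln\ln n}.$$

Since $\Delta\le T+1$ always holds, the supremum of $\mathbb E[\Delta]$ over all distributions is $(2+o(1))\sqrt{\ln n/\ln\ln n}$. On every one of these samples, SH from scratch has $\Delta\le1$ and makes the same number of evaluations on each rung.

The construction for b) places layers of *guards* behind the incumbent, each one error unit better than the layer before it. On every rung, a layer sacrifices a small fraction of its members so that the layer ahead can pass. The $i$-th layer has roughly $T^{i/2}$ members, and assembling it takes about $\frac i2\log_\eta T$ rungs. Thus $T$ rungs accommodate about $2\sqrt{T/\log_\eta T}$ layers.

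## 6. Conclusion and Future Work

Irrevocable promotions let evaluation errors accumulate, and we have determined the worst case for both arbitrary and random orders. A single deepening at most doubles the error bound of SH. Many deepenings can do more harm, especially when later samples are better. This deserves attention when eID-SH is combined with an adaptive sampler.

Our results concern one bracket, and Theorem 5.5 is asymptotic with a hard distribution that depends on $n$. It remains open how much the other brackets of Hyperband help, and what the sharp rate under random sampling is when errors decrease with the resource.

## A. Proofs

### A.1 Preliminaries

After scaling and shifting the losses, we may assume $\ell_k(x)\in[\nu_x,\nu_x+1]$. If $y$ beats $x$, then $\nu_y\le\nu_x+1$. In the upper bounds we also take $\min_x\nu_x=0$, so that $\Delta=\nu_w$, and write $A_v=\{x:\nu_x\le v\}$.

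For $k\le t$, call $W_k^t=E_k^t\setminus E_k^{t-1}$ a *wave*. Its size is at least $\eta^{t-k}/2$ and is non-increasing in $k$. By the promotion rule,
$$\text{every arm of }W_{k+1}^t\text{ beats every arm of }E_k^t\setminus E_{k+1}^t\text{ on rung }k.\tag{1}$$

Let $a_k(x)$ be the phase in which $x$ reaches rung $k$, or $\infty$ if it never does. By (1),
$$\nu_y>\nu_x+1\ \text{ and }\ a_k(x)\le a_k(y)\quad\Longrightarrow\quad a_{k+1}(x)\le a_{k+1}(y).\tag{2}$$
Only $w$ reaches rung $T$. Hence
$$\nu_w>\nu_x+1\quad\Longrightarrow\quad a_k(w)<a_k(x)\ \text{ for all }k.\tag{3}$$

In the lower bounds, each arm has an integer *class* $c$, and on each rung a *score* equal to $c$ or $c-1$. Higher scores beat lower ones, and we prescribe the order among equal scores. To realize this, fix $\xi>0$ and set
$$\nu=-\frac{c}{1+\xi},\qquad \ell_k=\frac{-\text{score}+\zeta_k}{1+\xi},$$
where $\zeta_k\in[0,\xi]$ encodes the prescribed order. A difference of $j$ classes then gives $\Delta=j/(1+\xi)$.

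### A.2 Proof of Theorem 5.2 and Corollary 5.3

**Step 1: Upper bound.** The case $d=0$ is SH. Let $d\ge1$ and suppose $\nu_w>d+1$. By (3), $w$ reaches every rung strictly before every arm of $A_d$.

We show for $j=1,\dots,d+1$ that some wave of phase $T+1-j$ lies in $A_j$. A best arm ends on some rung $k^*<T$, so $W^T_{k^*+1}\subseteq A_1$ by (1).

Suppose the claim holds for some $j\le d$. Put $t=T+1-j$, and take the largest $k\le t$ with $W_k^t\subseteq A_j$. Then $w\in E_k^{t-1}$, so $k<t$.

By maximality, $W_{k+1}^t$ contains an arm $z\notin A_j$. This arm lies in $E_k^{t-1}\setminus E_{k+1}^{t-1}$. Since $|W_{k+1}^t|\le|W_k^t|$, some $y\in W_k^t$ is not promoted in phase $t$, and $z$ beats $y$.

The arm $w$ cannot beat $y$, and it reaches rung $k+1$ strictly before $y$. By (1), it cannot leave rung $k$ in phase $t$ or later. Thus $w\in E_{k+1}^{t-1}$, and in particular the wave $W_{k+1}^{t-1}$ exists. Its arms beat $z$, and hence $y$, on rung $k$. So they lie in $A_{j+1}$.

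For $j=d$, this wave is all of $E_{k+1}^{t_0}$ and contains $w$. This contradicts $\nu_w>d+1$.

**Step 2: The corollary.** Step 1 uses the error bound only on rungs $k\ge k^*$, so the regret is at most $2\gamma_{k^*}(d+1)$. At least $(1-1/\eta)n\eta^{-k^*-1}$ arms beat $x^*$ on rung $k^*$. The first alternative of the hypothesis must therefore hold there.

**Step 3: Lower bound.** Let $t_0\ge2d+1$. Give class $0$ to the arms sampled up to phase $t_0$, and class $j$ to those sampled in phase $t_0+j$. As the only exception, one arm of the last phase has class $d+1$. On rung $0$ it is ranked last among score $d$, so it is not promoted.

For $0\le c<j\le d$, put $b(j,c)=2j-3c+d-2$. Then $1\le b(j,c)\le t_0+j-3$. An arm of class $c+1$ that arrives on rung $b(j,c)$ or $b(j,c)+1$ in phase $t_0+j$ receives score $c$ there. It is ranked behind the arms of class $c$ with that score. All other scores equal the class. Each loss is assigned once, so this defines a fixed instance.

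We claim that the waves of phase $t_0+j$, for $j\ge1$, contain:

- only class $j$ on rungs $1,\dots,b(j,j-1)$;
- only classes $c$ and $c+1$ on rung $b(j,c)+1$;
- only class $c$ on rungs $b(j,c)+2$ and $b(j,c)+3$, and on all higher rungs if $c=0$.

Note that $b(j,c)+3=b(j,c-1)$. We use induction on the phase and then on the rung. The first item holds because class $j$ is ranked first on the preceding rungs.

Now let $b=b(j,c)$, and let the wave arriving there consist of $m$ arms of class $c+1$. Since $b(j,c)$ increases by two per phase, no arm of class above $c$ reached rung $b$ in an earlier phase. For the same reason, the previous wave on rung $b$ consisted of arms of class and score $c$. It had at least $m/\eta$ arms, and at least $(m/\eta)(1-1/\eta)\ge m/\eta^2$ of them are still waiting.

The wave into rung $b+1$ therefore contains at least $m/\eta^2$ arms of class $c$, and otherwise only class $c+1$. Arms of class $c$ then fill the $m/\eta^2$ places on rung $b+2$. They are ranked first there too, and on all higher rungs if $c=0$. This proves the claim.

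The winner has class $0$, so $\Delta=(d+1)/(1+\xi)$. Let $\xi\to0$. For a run with $t_0=0$, apply the construction to the last $\lfloor(T-1)/3\rfloor$ phases and give class $0$ to all earlier arms. ∎

### A.3 Proof of Lemma 5.4

Let $f_v(k)=\min_{x\in A_v}a_k(x)$. We show that for $k<T$,
$$|L_v(k)|\ge|L_v(k+1)|+(\eta-1)\,|L_{v+1}(k+1)|.\tag{4}$$

By (2), $L_v(k+1)\subseteq L_v(k)$, so we may assume $L_{v+1}(k+1)\neq\emptyset$. Its members have $\ell_k>v+2$ and leave rung $k$ before phase $f_v(k+1)$.

Let $t$ be the last phase before $f_v(k+1)$ in which an arm with $\ell_k>v+2$ leaves rung $k$. Put $B=E_k^t\setminus E_{k+1}^t$. Then
$$|B|=(\eta-1)|E_{k+1}^t|\ge(\eta-1)|L_{v+1}(k+1)|.$$

By (1), all arms of $B$ have $\ell_k>v+2$ and hence $\nu>v+1$. Neither $B$ nor $E_{k+1}^t$ meets $A_v$. Thus $t<f_v(k)$ and $B\subseteq L_v(k)$. By the choice of $t$, no arm of $B$ is promoted before phase $f_v(k+1)$. So $B$ is disjoint from $L_v(k+1)$, which proves (4).

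By (3), $w\in L_v(k)$ whenever $\Delta>v+1$. This settles the cases $j=0$ and $k=T$. The others follow by induction from (4) and the identity
$$V(m,j)=V(m-1,j)+(\eta-1)V(m-1,j-1).\qquad∎$$

### A.4 Proof of Theorem 5.5 a)

Let $\tau_v=f_v(0)$ be the first phase in which an arm of $A_v$ is sampled, and let $u_v=T-\tau_v$. The sequence $u_v$ is non-decreasing.

**Step 1: A deterministic estimate.** We claim that $\Delta>v+j+1$ implies
$$|A_{v+1}\cap E_0^{\tau_v}|\ge\tfrac12\max\Big\{\eta^j,\binom{u_v}{j}\Big\}.\tag{5}$$

Let $k$ be the highest rung that $A_v$ reaches in phase $\tau_v$. Then $L_v(k)\subseteq E_k^{\tau_v-1}$. Lemma 5.4 gives $k<\tau_v$ and
$$\eta^{\tau_v-1-k}\ge V(T-k,j).$$
By (1), the wave $W_{k+1}^{\tau_v}$ lies in $A_{v+1}$, and it has at least $V(T-k,j)/2$ arms.

Since $V(m,j)=\eta^m$ for $m\le j$, the last display forces $T-k>j$. Hence $V(T-k,j)\ge\eta^j$. Also $V(T-k,j)\ge\binom{u_v}j$, which proves (5).

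**Step 2: Random order.** Fix $v$ and $t'\le t$. Condition on which arms occupy the first $\eta^t$ positions, and let $X$ of them lie in $A_v$. The first $\eta^{t'}$ positions miss $A_v$ with probability at most $\exp(-X\eta^{t'-t})$.

Take a union bound over integers $0\le v,t,t'\le T$. For large $T$, with probability at least $1-1/n$, no such miss occurs with $X\eta^{t'-t}\ge T^2$.

Apply this to $A_{v+1}$ with $t=\tau_v$ and $t'=\tau_{v+1}-1$. If $j\ge1$, then $t'\ge0$ by (3). Together with (5), this gives
$$u_{v+1}-u_v\ge\log_\eta\max\Big\{\eta^j,\binom{u_v}j\Big\}-3\log_\eta T.\tag{6}$$

**Step 3: Summation.** Fix $c>2$, let $D=\lfloor c\sqrt{T/\log_\eta T}\rfloor$, and suppose $\Delta>D+1$. Then (6) holds for $v=0,\dots,D-1$ with $j=D-v$.

Fix $\beta\in(0,1/2)$ with $(1-\beta)c>2$. Using the term $\eta^j$ for $v<\beta D$, we find that $u_v\ge\beta D^2/3=T^{1-o(1)}$ for all $v\ge\beta D$. For these $v$,
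$$\log_\eta\binom{u_v}j\ge j\log_\eta\frac{u_v}j\ge\big(\tfrac12-o(1)\big)\,j\log_\eta T.$$
Summing (6) over $\beta D\le v<D$ yields
$$T\ge u_D\ge\Big(\frac{(1-\beta)^2c^2}{4}-o(1)\Big)T,$$
which is false for large $T$. Finally, $T/\log_\eta T\sim\ln n/\ln\ln n$. ∎

### A.5 Proof of Theorem 5.5 b)

Throughout, $T$ is sufficiently large.

**Step 1: Levels.** For the analysis, continue the run until phase $2T$. This does not change $E_T^T$. An arm is *present* on a rung if it reaches that rung by phase $2T$.

Write $C_k(h)=E_k^{k+h}$, a set of $\eta^h$ arms among the first $\eta^{k+h}$. The *level* of $x$ on rung $k$ is the least $h$ with $x\in C_k(h)$. Level $h$ has at least $\eta^h/2$ arms, and level $h+1$ has at least $\eta^h$. Rule (1) becomes:

> **(R)** If $y$ has level $h$ on rung $k+1$, then $y\in C_k(h+1)$, and every arm of $C_k(h+1)$ that beats $y$ on rung $k$ lies in $C_{k+1}(h)$.

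It has the following consequence.

> **(R′)** If $x\in C_k(h+1)$ is beaten by fewer than $\eta^h/2$ arms of that set, then $x\in C_{k+1}(h)$.

**Step 2: The distribution.** Put
$$\lambda=\ln T,\qquad\rho=\frac1{\lambda\sqrt T},\qquad J=\lceil\lambda^2\rceil,\qquad Q=\eta^{\lceil\sqrt T\rceil},$$
and let $M$ be the least power of $\eta$ with $\rho M\ge\lambda^{10}$. Define $k_0=0$ and $\eta^{k_i-k_{i-1}}=M^iQ^5$. Let $D$ be minimal with $K:=k_D\ge T$. Since $\log_\eta M\sim\frac12\log_\eta T$,
$$D=(2+o(1))\sqrt{T/\log_\eta T},\qquad K=(1+o(1))T.$$

For $1\le i\le D$, *epoch* $i$ consists of the rungs $k_{i-1}\le k<k_i$. Its first $J$ rungs are *recruiting* rungs, and the others are *sorting* rungs. Set
$$p_i=\frac{\eta^{-k_{i-1}}}{M^iQ},\qquad\theta_i=\frac1{M^iQ^2},\qquad m_i(k)=M^i(1-\rho)^{k-K}.$$

We write $a\lesssim b$ for $a\le bQ^{o(1)}$, uniformly in $i$ and $k$, and $a\approx b$ if also $b\lesssim a$. Then $T\approx M\approx\eta^J\approx1$ and $m_i(k)\approx M^i$.

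Each arm draws the following independent labels:

- A class, equal to $i\in\{1,\dots,D\}$ with probability $p_i$, and $0$ otherwise.
- For each recruiting rung of each epoch $i$, a coin that shows heads with probability $(1+\theta_i)/\eta$, and a mark that is set with probability $\theta_im_i(k_i)$.
- An integer $g\ge0$, drawn with probability $\rho(1-\rho)^g$. An arm of class $i$ has *expiry* $k_i+g$.
- A uniform number that resolves all remaining ties.

An arm of class $i$ that has tails and a mark on a recruiting rung of epoch $i$ is a *guard* from the next rung on. A guard is *expired* on rung $k$ if its expiry is at most $k$.

In epoch $i$, the arms of class $i$ and the expired guards have score one below their class. All other scores equal the class. Among equal scores, guards of classes below $i$ come first, in increasing lexicographic order of (class, expiry). Within score $i-1$, they are followed by these groups:

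| Group | Recruiting rung | Sorting rung |
|---|---|---|
| 1 | guards of class $i$ | guards of class $i$, by increasing expiry |
| 2 | non-guards of class $i$ with heads | non-guards of class $i$ |
| 3 | non-guards of class $i-1$ with heads | non-guards of class $i-1$ |
| 4 | non-guards of class $i$ with tails | |
| 5 | non-guards of class $i-1$ with tails | |

We realize these rankings as in A.1 with $\xi=1/T$, and use exact losses from rung $K$ on. The losses of an arm depend only on its own labels, so the arms are i.i.d.

**Step 3: Typical events and the invariant.** By Bernstein's inequality, a binomial variable with mean $\mu$ is within $\lambda\sqrt\mu+\lambda^2$ of $\mu$, except with probability $2e^{-\lambda^2/2}$. We apply this to polynomially many binomial or conditionally binomial counts, and assume that all these estimates hold.

By Markov's inequality, we may also assume that for all $1\le i\le D$ and $t\le2T$,
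$$\text{at most }T^3p_i\eta^t\text{ of the first }\eta^t\text{ arms have class at least }i.\tag{7}$$
The excluded events have total probability $o(1)$.

Fix an epoch $i$, and write $P=M^i$ and $\theta=\theta_i$. By (7), $C_k(h)$ contains no arm of class above $i$ if
$$k\le k_i\ \text{ and }\ \eta^h\lesssim P,\qquad\text{or}\qquad k\le k_{i-1}+J\ \text{ and }\ \eta^h\lesssim P^2Q^4.\tag{8}$$

For $k_{i-1}\le k\le k_i$, the *stack* consists of the guards of classes below $i$ that are present on rung $k$. Let $S$ be its size. The other arms present form the *bulk*. A stack arm *precedes* all bulk arms and all stack arms with lexicographically larger (class, expiry).

Let $G_j(k)$ be the set of guards of class $j$ that are present on rung $k_j$ and have expiry at least $k$. We prove the following invariant.

- **(I1)** Every bulk arm has class at least $i-1$.
- **(I2)** If $x$ precedes $y$, the level of $x$ is at most that of $y$.
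- **(I3)** For $1\le j<i$, all of $G_j(k)$ is present, and at most $2|G_j(k)|$ stack arms have class at most $j$.
- **(I4)** For $1\le j<i$, there is $\alpha_j\in[1/4,\lambda^5]$ such that, for all $k_j\le l\le K$, both $|G_j(l)|$ and $|G_j(l)\setminus G_j(l+1)|/\rho$ lie between $0.9\,\alpha_jm_j(l)$ and $1.1\,\alpha_jm_j(l)$.

It holds throughout epoch $1$, where the stack is empty. In every epoch it implies $S+1\approx P$. Step 4 carries it through an epoch, and Steps 5 and 6 establish it for the next one.

**Step 4: The stack passes a rung.** Let $i\ge2$, and assume the invariant on rung $k<k_i$. Properties (I1) and (I4) carry over directly.

*Unexpired guards of class $i-1$ are promoted.* Let $h_0$ be minimal with $\eta^{h_0}>S$. By (I2), the stack lies in $C_k(h_0)$. The set $C_{k+1}(h_0)$ contains a bulk arm, whose class is at most $i$ by (8). Every unexpired guard of class $i-1$ beats that arm, and so lies in $C_{k+1}(h_0)$ by (R).

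*Unexpired guards of class $j\le i-2$ are promoted.* Let $Y$ count the stack arms of class at most $j$, and let $h$ be minimal with $\eta^h>Y$. By (I3) and (I4), $Y\le2.2\lambda^5m_j(k)$. The number of present guards of class $j+1$ with expiry $k$ is at least
$$\rho Mm_j(k)/5>\eta^2Y\ge\eta^{h+1}.$$
By (I2), $C_k(h+1)$ therefore consists of those $Y$ arms and of expired guards of class $j+1$. One of the latter lies in $C_{k+1}(h)$. Every unexpired guard of class $j$ beats it, and is promoted by (R).

*The size bound in (I3) persists.* Let $Z$ be the set of stack arms of class at most $j$ outside $G_j(k+1)$. All other arms present beat all of $Z$. If some arm of $Z$ is promoted, let $h$ be the largest level of such an arm on rung $k+1$, and put $z=|Z\cap C_k(h+1)|$. By (R), at most
$$\eta^h-(\eta^{h+1}-z)\le z/\eta\le|Z|/2$$
arms of $Z$ are promoted. The new count is thus at most $|G_j(k)|+|G_j(k+1)|/2$. By (I4), this is at most $2|G_j(k+1)|$.

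*Property (I2) persists.* Divide the arms on rung $k$ into blocks by score, merging all scores of at least $i-1$ into one block. Arms in lower blocks precede arms in higher blocks and lose to them.

Suppose that $x$ precedes $y$, but their respective levels on rung $k+1$ are $h'>h$. Then both lie in $C_k(h+1)$, and $y$ beats $x$ by (R).

- **Case 1:** They share a block. Then $x$ is an unexpired guard of class $i-1$, and $y$ has class above $i$. We showed $h'\le h_0$, while (8) gives $h>h_0$. This is a contradiction.
- **Case 2:** The block of $y$ is higher. By (I2), no arm of level $h'+1$ on rung $k$ precedes $y$, so all of them beat $x$. By (R), these at least $\eta^{h'}$ arms lie in $C_{k+1}(h')$ together with $x$. This exceeds its size.

**Step 5: Recruiting.** For $k_{i-1}\le k\le k_{i-1}+J$, call an arm of class $i$ *lucky* on rung $k$ if it has heads on all earlier recruiting rungs of epoch $i$. We first show that every lucky arm among the first $\eta^{k+h}$ lies in $C_k(h)$.

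Let $l<k$, and suppose such an arm lies in $C_l(h'+1)$. On rung $l$, it can be beaten only by arms of class at least $i$ and, if $l\ge k_{i-1}$, by the stack. By (7), the former number $\lesssim\eta^{h'}/(PQ)$ in $C_l(h'+1)$. The arm itself has class $i$, so $\eta^{h'}\gtrsim PQ$ and hence $\eta^{h'}>4S$. Thus (R′) applies, and the assertion follows by induction on $l$.

The number of lucky arms among the first $\eta^{k+h}$ is binomial with mean at least $\eta^h/(PQ)$. Therefore
$$C_k(h)\text{ contains at least }\frac{\eta^h}{2PQ}-2\lambda^2\text{ lucky arms}.\tag{9}$$
Likewise, on a recruiting rung $k$, the set $C_k(h+1)$ contains at least $\eta^h/(4PQ)-2\lambda^2$ lucky arms with tails on rung $k$.

Now fix a recruiting rung $k$. Its coins are independent of the sets $C_k(\cdot)$ and of the stack. Hence the number $H(h)$ of bulk arms with heads in $C_k(h+1)$ satisfies
$$\eta^h-H(h)\le S+\lambda^2+2\lambda\eta^{h/2}-\theta\eta^h.\tag{10}$$
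Call a promoted arm of group 4 or 5 a *filler*.

*There are few fillers.* If there are any, let $h$ be their largest level on rung $k+1$. By (R), their number is at most $\eta^h-H(h)$. Since $S+\lambda^2=o(1/\theta)$, inequality (10) shows that there are at most $2\lambda^2/\theta$ fillers and that $\eta^h\le9\lambda^2/\theta^2$.

Apply the same argument at the largest level $h$ of a filler from group 5. The lucky arms with tails now occupy places as well. So group 5 supplies at most
$$S+3\lambda^2+2\lambda\eta^{h/2}-\frac{\eta^h}{4PQ}\le S+3\lambda^2+4\lambda^2PQ\le\frac1{2\theta}\tag{11}$$
fillers.

The new guards present on rung $k+1$ are exactly the marked fillers from group 4. The marks of rung $k$ do not affect its ranking. Each recruiting rung therefore adds at most $4\lambda^2m_i(k_i)$ guards, and the total is at most $\lambda^5m_i(k_i)\lesssim P$.

*Some rung has many fillers.* Choose $h$ with $\eta^h=\theta^{-2}=P^2Q^4$. Given the earlier rungs, the number of heads in $C_k(h+1)$ is binomial, with mean $\theta^{-2}+\theta^{-1}$ and variance at least $\theta^{-2}/3$. By the central limit theorem, it is at most $\theta^{-2}-2\theta^{-1}$ with probability at least a constant $c_0>0$. Except with probability $D(1-c_0)^J=o(1)$, this happens on some recruiting rung of every epoch.

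On that rung, $C_k(h+1)$ contains no class above $i$ by (8), and it contains fewer than $1/\theta$ guards. Hence $C_{k+1}(h)$ contains at least $1/\theta$ fillers. By (11), at least $1/(2\theta)$ of them belong to group 4. At least $m_i(k_i)/4$ of these become guards.

*Recruited guards are retained.* Let $h_1$ be minimal with $\eta^{h_1}\ge9\lambda^2/\theta^2$, so that $\eta^{h_1}\approx P^2Q^4$. Every new guard starts at level at most $h_1$. On a recruiting rung, only guards can beat it within $C_k(h_1+1)$, by (8). By (R′), it is promoted with level at most $h_1$.

Thus, on rung $k'=k_{i-1}+J$, between $m_i(k_i)/4$ and $\lambda^5m_i(k_i)$ guards of class $i$ are present, and all lie in $C_{k'}(h_1)$.

**Step 6: Sorting.** Let $s=k_i-k'$, so that $\eta^s\approx PQ^5$. The bulk is ranked in the same way on all $s$ sorting rungs. We claim:

> **(S)** If a bulk arm $y$ has level $h$ on rung $k_i$, then every bulk arm of $C_{k'}(h+s)$ that beats $y$ in this ranking lies in $C_{k_i}(h)$.

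Let $U$ be the set of bulk arms that beat $y$. Suppose that a bulk arm $y'\notin U$ has level $h'$ on rung $k+1$, where $k$ is a sorting rung. By (R),
$$U\cap C_k(h'+1)\subseteq C_{k+1}(h').$$

Moreover, some bulk arm outside $U$ has level exactly $h'+1$ on rung $k$. Otherwise $y'$ has level at most $h'$ there, so by (I2) level $h'+1$ contains no stack arm and lies in $U$. That level and $y'$ would not fit together into $C_{k+1}(h')$.

Starting from $y$, apply this observation backwards through all sorting rungs. Chaining the resulting inclusions proves (S).

By (I2), the level $h$ of any bulk arm on rung $k_i$ satisfies $\eta^h\ge S+1\approx P$. Hence $\eta^{h+s}\gtrsim P^2Q^5$ and $h+s\ge h_1$. So (S) applies to every recruited guard that beats this arm.

Choose $h$ minimal with $\eta^h>S+\lambda^5m_i(k_i)$. The set $C_{k_i}(h)$ contains a non-guard, and by (8) it contains no class above $i$. By (S), it contains all recruited guards. Statement (S) also shows that their levels are ordered by expiry and do not exceed those of the non-guards of classes $i-1$ and $i$. Adding the recruited guards to the stack therefore preserves (I2).

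Suppose that a bulk arm of class $i-1$ had some level $h$ on rung $k_i$. By (S) and (9), $C_{k_i}(h)$ would contain at least
$$\frac{\eta^{h+s}}{2PQ}-2\lambda^2>\eta^h$$
lucky arms, which is impossible. This gives (I1) for epoch $i+1$.

The set of recruited guards was determined without using the expiries of class $i$. Given this set, the counts in (I4) are binomial with means at least $\rho M/4\ge\lambda^{10}/4$. Bernstein's inequality gives (I4) for $j=i$, with $\alpha_i=|G_i(k_i)|/m_i(k_i)$.

Finally, the old stack has at most $2.2\lambda^5m_i(k_i)/M\le|G_i(k_i)|$ arms. This gives (I3) for $j=i$ and completes the induction.

**Step 7: The winner.** We have $k_1\le T\le K$. By (I3) and (I4), a guard of class $1$ is present on rung $T$. By (I2), the single arm of $C_T(0)=E_T^T$ has class $1$.

On the other hand, $p_{D-1}n\ge p_{D-1}\eta^{k_{D-1}}=Q^4$. With probability $1-o(1)$, the first $n$ arms thus include one of class $D-1$. Consequently,
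$$\Delta\ge\frac{D-2}{1+1/T}=(2-o(1))\sqrt{\frac{\ln n}{\ln\ln n}}.\qquad∎$$
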